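# The Sample Complexity of LP Tightness without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Meshi, Mahdavi, Weller and Sontag showed that an LP relaxation that is tight on training instances by a margin is likely to be tight on test instances. We determine how much data is needed when no margin is assumed. Consider pairwise models with $n$ three-valued variables and $d\ge3$ weights, and the Sherali–Adams relaxation with clusters of size $k$. The sample complexity is $d\cdot\Theta(n/k)^{k-1}$, up to a factor of $\log n$, for every $k$ from 2 to a constant fraction of $n$. Thus three weights can require exponentially many examples, although the accuracy of exact prediction generalizes from $O(dn)$. We also show that relaxed training itself attains this lower bound for three weights, up to a logarithmic factor. Every minimizer of the training objective can be tight on all training instances and loose on 99% of test instances.

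## 1 Introduction

Structured predictors are often trained and evaluated with a linear programming (LP) relaxation in place of exact inference. Meshi et al. (2015) proposed treating the *tightness* of the relaxation as a property that generalizes, like accuracy. They proved that the probability of a loose test instance is at most an empirical ramp loss plus $O(q^{1.5}B\hat R/(\gamma\sqrt M))$ and a confidence term. Here $M$ is the sample size, $q$ is the dimension of the LP, and $B$ and $\hat R$ bound the weights and features. The margin $\gamma$ is the amount by which the best integral vertex should beat every fractional vertex.

They drew a broader conclusion about the generalization of computation. If a solver tightens the relaxation in stages, then with enough data each stage should solve about the same share of training and test instances. These shares are measured without a margin. Moreover, in one of their experiments train and test tightness nearly coincide although the margins are small. It is natural to ask whether the margin can be dropped, and how much data is then enough.

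We answer this question up to a logarithmic factor at each fixed level of the Sherali–Adams hierarchy. The local polytope needs about $dn$ examples, clusters of three variables need about $dn^2$, and each further level costs another factor of $n$. The model class stays the same throughout, with pairwise scores and $d$ weights. The growth comes entirely from the relaxation. Our main tool is a pairwise model on $O(kN)$ variables whose level-$k$ relaxation simulates an LP with about $N^{k-1}$ layers.

## 2 Related Work

The closest work is that of Meshi et al. (2015) and its journal version (Meshi et al., 2019), which give upper bounds. Kulesza and Pereira (2007) bound the risk of LP-based prediction. Berman and Blaschko (2019) show that submodularity, a sufficient condition for tightness, generalizes. We know of no published lower bound for the generalization of tightness. Sample complexity lower bounds are known for other optimization tasks, such as cut selection (Khalife and Lodi, 2025) and hyperparameter tuning (Le et al., 2026).

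Průša and Werner (2015) showed that the local polytope with three labels can encode any LP. The case $k=2$ of our simulation is an instance of their idea. Such encodings are at least as large as the LP they encode, whereas for $k\ge3$ ours is much smaller.

Storing the state of a machine in the few variables that a local method sees at once goes back to work on pebble games (Kolaitis and Panttaja, 2003; Berkholz, 2013). Berkholz also uses a null label to halt the machine when part of its state is lost. Periodic reuse of variables appears in Grohe et al. (2023), and Göös et al. (2024) discuss related trade-offs in proof complexity. We borrow these ideas. The new difficulty is to carry exact probabilities through the computation, with three labels and no loss in the exponent.

The LP that we simulate builds a polygon by repeated reflection, following Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). It uses the relation between the tent map and the parabola exploited by Yarotsky (2017). Shattering by reading the digits of a weight is the bit-extraction technique (see Bartlett et al., 2019). Our upper bound counts sign patterns, as in Goldberg and Jerrum (1995).

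## 3 Background

An output is a labeling $y\in\{0,1,2\}^n$. An input $x$ specifies a feature vector in $\mathbb R^d$ for each assignment to a variable or to a pair of variables. Taking inner products with the weights $w\in\mathbb R^d$ gives a pairwise score vector $\theta_x(w)$, which is linear in $w$.

Let $\mathcal M_k$ be the polytope of families $\mu=(\mu_C)_{|C|\le k}$ of distributions on sets of at most $k$ variables that agree on their common marginals (Sherali and Adams, 1990). We index levels by cluster size, so $\mathcal M_2$ is the local polytope. Each labeling $y$ defines a vertex $\mu_y$. As in Meshi et al. (2015), the relaxation is *tight* at $\theta$ if
$$\max_{\mu\in\mathcal M_k}\theta^\top\mu=\max_y\theta^\top\mu_y,$$
and *loose* otherwise. The fractionality loss $\mathcal L_k(\theta)$ is 1 if it is loose and 0 if it is tight.

Relaxed training minimizes
$$\frac1M\sum_{(x,y)}\ \max_{\mu\in\mathcal M_k}\big[\theta_x(w)^\top(\mu-\mu_y)+\ell_y^\top\mu\big],\tag{1}$$
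where the sum is over the training set and $\ell_y$ encodes the task loss.

Let $\mathrm{VC}(n,k,d)$ be the VC dimension of the class $\{x\mapsto\mathcal L_k(\theta_x(w)):w\in\mathbb R^d\}$. It governs margin-free generalization. With probability at least $1-\delta$, train and test tightness differ by
$$O\Big(\sqrt{(\mathrm{VC}+\log(1/\delta))/M}\Big)\tag{2}$$
simultaneously for all $w$ (Anthony and Bartlett, 1999). Conversely, take the uniform distribution on a largest shattered set. For any sample of size $M\le \mathrm{VC}/100$, some $w$ is tight on the whole sample and loose with probability at least $0.99$.

## 4 Analysis

In Section 4.1 we construct inputs whose tightness reveals one digit of a weight. In Section 4.2 we use them to determine the VC dimension. In Section 4.3 we show that relaxed training can select the weights that overfit.

### 4.1 A Long LP inside a Small Model

We first describe the LP to be simulated. It is a network with columns of *wires* separated by layers of *gates*. A *flow* assigns values $u\ge0$ to the wires, subject to one inequality per gate.

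| Gate | Notation | Inequality |
|---|---|---|
| copy | $\mathsf a\to\mathsf c$ | $u(\mathsf c)\ge u(\mathsf a)$ |
| add | $\mathsf a+\mathsf b\to\mathsf c$ | $u(\mathsf c)\ge u(\mathsf a)+u(\mathsf b)$ |
| split | $\mathsf a\to(\mathsf b,\mathsf c)$ | $u(\mathsf b)+u(\mathsf c)\ge u(\mathsf a)$ |

A *block* consists of the following six layers. Names to the left of an arrow refer to the column before the layer, and names to the right refer to the column after it.

1. $\mathsf b_0\to\mathsf b_0,\quad \mathsf b_1\to\mathsf b_1,\quad \mathsf b_2\to\mathsf b_2,\quad \mathsf e\to\mathsf b_1,\quad \mathsf e\to\mathsf b_2$
2. $\mathsf b_0\to\mathsf b_0,\quad \mathsf b_1+\mathsf b_2\to\mathsf s,\quad \mathsf b_2\to(\mathsf r',\mathsf r'')$
3. $\mathsf b_0\to\mathsf b_0,\quad \mathsf s\to(\mathsf s',\mathsf s''),\quad \mathsf r'\to\mathsf r,\quad \mathsf r''\to\mathsf r$
4. $\mathsf b_0\to\mathsf b_0,\quad \mathsf s'\to\mathsf s,\quad \mathsf s''\to\mathsf s,\quad \mathsf r\to(\mathsf r',\mathsf r'')$
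5. $\mathsf b_0+\mathsf s\to\mathsf q,\quad \mathsf s\to\mathsf s,\quad \mathsf r'\to\mathsf r,\quad \mathsf r''\to\mathsf r$
6. $\mathsf q\to(\mathsf b_0,\mathsf b_2),\quad \mathsf r\to\mathsf b_0,\quad \mathsf r\to\mathsf b_2,\quad \mathsf s\to\mathsf b_1$

The first and last columns are $\mathsf e,\mathsf b_0,\mathsf b_1,\mathsf b_2$, and no gate feeds $\mathsf e$. Every column has at most four wires. Any two wires in consecutive columns are joined by at most one gate.

Concatenate $T\ge1$ blocks. The *input* $Z$ of a flow is the value of $\mathsf e$ in the first column. Its *output* $Y=(Y_0,Y_1,Y_2)$ lists the values of $\mathsf b_0,\mathsf b_1,\mathsf b_2$ in the last column. Let $\mathcal K_T$ be the cone of all such pairs $(Z,Y)$. It is closed under increasing $Y$ and under decreasing $Z$ toward 0.

Write $|b|=b_0+b_1+b_2$, and for $\omega\in[0,1]$ define
$$f_\omega(b)=\omega^2b_0-\omega(1-\omega)b_1+(1-\omega)^2b_2,$$
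$$g(\omega)=(1-\omega)(1-2\omega),\qquad \tau(\omega)=2\min(\omega,1-\omega).$$
We write $\tau^T$ for the $T$-th iterate of the tent map $\tau$.

**Lemma 4.1.** *For $\omega\in[0,1]$, $\zeta\ge-1$ and $Z\ge0$,*
$$\min_{Y:(Z,Y)\in\mathcal K_T}\big[(2+\zeta)|Y|+f_\omega(Y)\big]=Z\big(4+2\zeta+4^{-T}g(\tau^T(\omega))\big).$$
*Moreover, if $(Z,Y)\in\mathcal K_T$ and $Z>0$, then all entries of $Y$ are positive.*

*Proof.* Layers 2–6 can take values $b$ to values $b'$ exactly when
$$b_1'\ge\tfrac12(b_1+b_2),\qquad b_0'+b_2'\ge b_0+\tfrac12(b_1+b_2),\qquad b_0',b_2'\ge\tfrac14b_2.\tag{3}$$
The positivity claim follows by induction.

For $0<\kappa\le1$, the cost $(2+\zeta)|b'|+\kappa f_\omega(b')$ has positive coefficients. If $\omega\le\frac12$, then $b_0'$ costs no more than $b_2'$. The minimum subject to (3) is therefore attained at
$$b'=\big(b_0+\tfrac12b_1+\tfrac14b_2,\ \ \tfrac12(b_1+b_2),\ \ \tfrac14b_2\big).$$
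At this point $|b'|=|b|$ and $f_\omega(b')=\frac14f_{2\omega}(b)$. The case $\omega\ge\frac12$ is symmetric under exchanging $b_0'$ with $b_2'$ and $\omega$ with $1-\omega$. Hence moving back through a block replaces $(\omega,\kappa)$ by $(\tau(\omega),\kappa/4)$.

Since the costs stay positive, an optimal flow leaves $b$ unchanged in layer 1 of every block but the first. In the first block, layer 1 produces $(0,Z,Z)$. Finally, $f_\omega(0,1,1)=g(\omega)$. ∎

The next proposition is our main construction. It is proved in Appendix A.

**Proposition 4.2.** *Let $k,N\ge2$ be integers, $n\ge700kN$, and $1\le T<N^{k-1}$. There are linear functions $V,Z,Y_0,Y_1,Y_2$ of the singleton and pairwise marginals that are nonnegative on $\mathcal M_k$ and vanish at the all-zero labeling. Each of $Z,Y_0,Y_1,Y_2$ is the probability of an event. They satisfy:*

*(a) If $\mu\in\mathcal M_k$ and $V(\mu)=0$, then $(Z(\mu),Y(\mu))\in\mathcal K_T$.*

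*(b) For every $(Z^*,Y^*)\in\mathcal K_T$, there are $\epsilon>0$ and $\mu\in\mathcal M_k$ with $V(\mu)=0$ and $(Z(\mu),Y(\mu))=\epsilon(Z^*,Y^*)$.*

Choose $\Lambda$ so that $\Lambda V>4$ at every vertex of $\mathcal M_k$ where $V>0$. Define a pairwise input with three weights by
$$\theta_T(w)^\top\mu=4w_0Z-(2w_0+w_2)Y_0-(2w_0-w_1+w_2)Y_1-(3w_0-2w_1+w_2)Y_2-\Lambda w_0V.$$

**Lemma 4.3.** *Let $w=(1,\omega,\omega^2+\zeta)$ with $w_1,w_2\in[0,1]$. The best labeling for $\theta_T(w)$ has score 0. The relaxation $\mathcal M_k$ is tight if and only if*
$$2\zeta+4^{-T}g(\tau^T(\omega))\ge0.\tag{4}$$

*Proof.* The costs of $Y_0,Y_1,Y_2$ are at least $2,1,1$. Vertices with $V>0$ have negative score. A labeling with $V=0$ has either $Z=0$, or $Z=1$ and $Y=(1,1,1)$, by Proposition 4.2(a) and Lemma 4.1. In both cases its score is at most 0, which the all-zero labeling attains.

When $V(\mu)=0$, the score is $4Z-(2+\zeta)|Y|-f_\omega(Y)$. By part (a) and Lemma 4.1, this is at most $-Z$ times the left side of (4). By part (b), equality holds for some $\mu$ with $Z>0$. ∎

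### 4.2 Sample Complexity of Tightness

We can now prove our main result.

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that, for $d\ge3$ and $2\le k\le cn$,*
$$d\,(cn/k)^{k-1}\ \le\ \mathrm{VC}(n,k,d)\ \le\ d\,(Cn/k)^{k-1}\log n.$$
*For $d\le2$ and every $k\ge2$, we have $\mathrm{VC}(n,k,d)=O(n)$.*

*Proof.* **Lower bound.** Let $N=\lfloor n/(700k)\rfloor\ge2$ and $w=(1,\omega,\omega^2)$. By Lemma 4.3, $\theta_T(w)$ is loose exactly when $\tau^T(\omega)\in(\frac12,1)$. The map $\tau$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. By taking preimages, we can choose $\omega$ so that its first $N^{k-1}-1$ iterates visit these two intervals in any prescribed order. The inputs $\theta_T$ with $1\le T<N^{k-1}$ are therefore shattered.

For general $d$, use weights $(1,\omega_1,\omega_1^2,\omega_2,\omega_2^2,\dots)$ and one family of inputs for each pair. This shatters $\lfloor(d-1)/2\rfloor(N^{k-1}-1)\ge dN^{k-1}/8$ inputs.

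**Upper bound.** The marginals on fewer than $k$ variables are determined by the probabilities of assignments with no zero label. Collect these in a vector $\eta$ of dimension
$$\rho=\sum_{j=1}^{k-1}2^j\binom nj\le(4en/k)^{k-1}.$$
Given $\eta$, the distributions on different $k$-sets can be chosen independently. Each ranges over a standard-form LP with $3^k$ variables, a fixed matrix, and a right side affine in $\eta$. This LP has at most $2^{3^k}$ basic solutions, each affine in $\eta$. Over all $k$-sets, the basic solutions have at most $H=\binom nk3^k2^{3^k}$ coordinates.

Take an optimum of the relaxation, and fix an optimal basis for each $k$-set. The score is then affine in $\eta$ on the polytope where these basic solutions are nonnegative, so we may move $\eta$ to a vertex of that polytope. Such a vertex is determined by the vanishing of $\rho$ of the $H$ coordinates. Hence there is a list of at most $H^\rho$ feasible *candidates* $\eta$, independent of the scores, that always contains an optimal one.

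Now fix $M\ge d$ inputs. For each input, the value of a candidate is a sum over $k$-sets of maxima of linear forms in $w$. The signs of at most $MH^{\rho+2}$ linear forms determine where all these maxima are attained. Once those signs are fixed, each candidate's value is linear in $w$. At most $MH^\rho3^n$ further signs compare all candidates with all labelings, and so determine tightness.

Both counts are at most $MH^{2\rho}$. Any $K\ge d$ linear forms on $\mathbb R^d$ have at most $\sum_{j\le d}2^j\binom Kj\le(2eK/d)^d$ sign patterns. Shattering therefore requires
$$2^M\le(2eMH^{2\rho}/d)^{2d}.$$
This gives $M=O(d\rho\log H)$, and $\log H=O(3^k\log n)$.

**Two weights.** For each input and labeling, the weights that make the labeling LP-optimal form a convex cone. In the plane, its boundary lies in two rays. The at most $2M3^n$ rays divide the plane into $O(M3^n)$ parts on which all $M$ losses are constant. Shattering forces $M=O(n)$. ∎

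For fixed $k$, the theorem places the VC dimension between $\Omega(dn^{k-1})$ and $O(dn^{k-1}\log n)$. Substituting in (2) gives a nearly optimal bound that involves no margin or norm. For $k=\lfloor cn/2\rfloor$, three weights require $2^{\Omega(n)}$ examples.

In contrast, with a fixed tie-breaking rule, the exact predictions on $M$ inputs are determined by the signs of $M9^n$ linear forms. Any bounded loss of these predictions therefore generalizes, to constant accuracy, from $O(dn)$ examples. Learning whether the relaxation solves the prediction problem can thus be exponentially more expensive than learning whether the prediction is accurate.

### 4.3 Overfitting by Relaxed Training

A VC lower bound shows that bad weights exist, but a particular training method might avoid them. We now show that minimizing (1) does not.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. Let $2\le k\le cn$ and $1\le M\le(cn/k)^{k-1}/\log n$. There are a task loss and a distribution over labeled pairwise examples with three weights such that, for every training set of $M$ examples from its support, every minimizer of (1) is:*

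- *tight on all training examples, and*
- *loose on a test example with probability at least $0.99$.*

*The same holds with an $L_2$ regularizer whose coefficient is sufficiently small.*

*Proof.* We arrange for the digits of the learned weight to record which examples were seen. Set
$$R=100M,\quad L=\lceil\log_2(16M)\rceil,\quad A=2^L,\quad T_j=L(j-1)+1,\quad T^*=LR+4.$$
For small enough $c$, we have $T^*<N^{k-1}$ with $N=\lfloor n/(2100k)\rfloor$. For $j=1,\dots,R$, let
$$\psi_j=\sum_{i=1}^R\big(\tfrac34A-2\big)A^{-i}+3MA^{-j}\ \in\ \big(0,\tfrac{15}{16}\big).$$

**The examples.** The distribution is uniform on $R$ examples, each with the all-zero labeling as ground truth. Example $j$ is the disjoint union of $\theta_{T_j}$, of $\kappa\theta_{T^*}$ for a large $\kappa$ chosen below, and of six isolated variables. Any remaining variables have zero scores. The six isolated variables score 0 on label 0. Their scores on the other labels are
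$$-w_0,\quad \tfrac18(w_2-2\psi_jw_1+2w_0),\quad -\kappa w_1,\quad \kappa(w_1-w_0),\quad -\kappa w_2,\quad \kappa(w_2-w_0).$$
The task loss is the zero-one loss on the first isolated variable.

Both the integral and the relaxed optimum are additive over disjoint unions, since products of consistent families are consistent. So an example is tight exactly when all its parts are.

Write $\mathrm{LP}_T(w)=\max_{\mu\in\mathcal M_k}\theta_T(w)^\top\mu\ge0$, and let example $j$ occur $n_j$ times in the sample. The objective (1) is $[1-w_0]_++F(w)$, where
$$F=F_0+\kappa F_1+\sum_j\frac{n_j}{M}\mathrm{LP}_{T_j},\qquad F_0=\sum_j\frac{n_j}{8M}[w_2-2\psi_jw_1+2w_0]_+,$$
$$F_1=\mathrm{LP}_{T^*}+[-w_1]_++[w_1-w_0]_++[-w_2]_++[w_2-w_0]_+.$$

**Minimizing $F_0+\kappa F_1$ on the plane $w_0=1$.** Write $w=(1,\omega,\omega^2+\zeta)$. The convex piecewise linear function $F_1$ vanishes exactly on the polygon $Q$ where $w_1,w_2\in[0,1]$ and (4) holds for $T^*$. By Hoffman's (1952) bound, $F_1$ is at least a positive multiple of the distance to $Q$. Since $F_0$ is 1-Lipschitz, we can fix $\kappa$, independently of the sample, so that the minimizers are those of $F_0$ on $Q$.

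Let $\bar\psi=\sum_jn_j\psi_j/M$. On $Q$,
$$8F_0=(\omega-\bar\psi)^2+\zeta+2-\bar\psi^2\le3.$$
Since $-\frac18\le g\le1$, every point of $Q$ has $\zeta\ge-\frac124^{-T^*}$. Also, the point with $\omega=\bar\psi$ and $\zeta=\frac1{16}4^{-T^*}$ belongs to $Q$. Every minimizer therefore satisfies
$$|\omega-\bar\psi|\le2^{-T^*},\qquad|\zeta|\le4^{-T^*}.\tag{5}$$

**Reading the digits.** The $j$-th base-$A$ digit of $\bar\psi$ is $\frac34A-2+3n_j$. The number $\tau^{T_j}(\bar\psi)$ is twice the distance from $A^{j-1}\bar\psi$ to the nearest integer.

- If $n_j=0$, it lies in $[\frac12+\frac2A,\frac34]$, where $g\le-1/A$.
- If $n_j\ge1$, it is at most $\frac12-\frac2A$, where $g\ge1/A$.

The function $g\circ\tau^{T}$ is $3\cdot2^T$-Lipschitz, so (5) gives
$$\big|2\cdot4^{T_j}\zeta+g(\tau^{T_j}(\omega))-g(\tau^{T_j}(\bar\psi))\big|\le5\cdot2^{T_j-T^*}<1/A.$$
By Lemma 4.3, example $j$ is tight exactly when $n_j\ge1$. In particular, the last sum in $F$ vanishes at these points. They are therefore exactly the minimizers of $F$ on the plane.

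**All weights.** At these points the objective is at most $\frac38$, whereas it is at least 1 when $w_0\le0$. Since $F$ is positively homogeneous, every global minimizer is a positive multiple of a minimizer on the plane. Positive scaling preserves tightness, and the sample contains at most 1% of the examples.

Finally, if a convex piecewise linear function attains its minimum, then adding a sufficiently small multiple of $\|w\|^2$ selects one of its minimizers (Mangasarian and Meyer, 1979). There are finitely many training sets, so one threshold serves for all of them. ∎

## 5 Conclusion

The margin in the generalization bound of Meshi et al. can be removed, at a cost of about $dn^{k-1}$ examples for clusters of fixed size $k$. This cost is unavoidable, and for three weights it is essentially incurred by relaxed training itself. The dependence on the level appears as soon as there are three weights.

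Our examples are worst-case constructions and do not contradict the margin bound. They rely on very precise weights, as any such example must: $d$ weights of $b$ bits each give VC dimension at most $db$. A better guarantee therefore needs an additional assumption, such as a margin or limited precision.

Several questions remain. We do not know whether the factor $\log n$ is necessary. Our gates use three labels, and we have not determined the exponent for binary models. Theorem 4.5 uses a task loss on a single variable, and it would be interesting to obtain it for the Hamming loss.

## Appendix

## A Simulating the Network

In this appendix we prove Proposition 4.2. A variable is *off* if its label is 0 and *on* otherwise. An *atom* is a variable together with a nonzero label, and we identify a labeling with its set of atoms. We describe the model by constraints. Each pairwise constraint contributes its probability of violation to $V$. Unused variables are unconstrained.

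A gate is represented by a variable $G$ and the following implications.

| Gate | Into the gate | Out of the gate |
|---|---|---|
| $\mathsf a\to\mathsf c$ | $\mathsf a\Rightarrow G=1$ | $G\text{ on}\Rightarrow\mathsf c$ |
| $\mathsf a+\mathsf b\to\mathsf c$ | $\mathsf a\Rightarrow G=1$; $\ \mathsf b\Rightarrow G=2$ | $G\text{ on}\Rightarrow\mathsf c$ |
| $\mathsf a\to(\mathsf b,\mathsf c)$ | $\mathsf a\Rightarrow G\text{ on}$ | $G=1\Rightarrow\mathsf b$; $\ G=2\Rightarrow\mathsf c$ |

Attach nonnegative numbers $u$ to wires and gate atoms, with $u(G\text{ on})=u(G{=}1)+u(G{=}2)$. If $u(\text{premise})\le u(\text{conclusion})$ for every implication, then the wires carry a flow. Conversely, every flow extends to the gate atoms so that these inequalities hold, with equality for the implications into gates.

### A.1 The Case $k=2$

Use one variable for each wire and each gate, at most $52T$ in all. In the implications, read a wire as the event that its variable is on. Let $Z$ and $Y_j$ be the probabilities that the input and output wires are on. Part (a) is immediate.

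For (b), scale the extended flow down and use it as the singleton marginals. Each pair of variables is subject to at most one implication, and its premise is no more likely than its conclusion. Each pair therefore has a coupling that satisfies its constraint.

### A.2 The Construction for $k\ge3$

Let $m=k-2$. We reuse the variables of one block $T$ times. The index of the current block is stored in $m+1$ registers. A cluster can hold one variable from each register and one more, which is just enough to advance the computation.

**The clock.** There are a *head* register and $m$ *side* registers. Each holds a digit in $\{0,\dots,N-1\}$, and the head also holds a borrow bit. At step $p=1,2,\dots$, the head *meets* side register $i\equiv p\pmod m$. The *phase* of the step is its residue modulo $30m$, taken in $\{1,\dots,30m\}$.

At a meeting, the head sends its borrow bit, and the side register sends the indicator that its digit is 0. Contents are updated as follows.

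- In phase 1, the head sets its borrow bit to the indicator that its own digit is 0, and then decrements that digit modulo $N$.
- In phases $2,\dots,m+1$, the side register subtracts the received bit from its digit modulo $N$. The head multiplies its borrow bit by the bit it receives.
- In other phases, nothing changes.

Initially the borrow bit is 0 and the digits represent $T<N^{m+1}$, with significance increasing in the order in which they are processed. Each period subtracts one. The borrow bit thus equals 1 in phase $5m$ for the first time at step
$$P=5m(6T+1).$$
Divide steps $1,\dots,P$ into *stages* of length $5m$, one for each of the $6T+1$ columns of the network. The phase determines the position of the column within its block.

**Variables.** Except on gate variables, we call labels 1 and 2 *go* and *stop*.

- Each side register has a *step variable* for every choice of one of its phases, a content, and a guess of the bit it will receive.
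- The head has a step variable for every phase, content, guess, and wire of the corresponding column.
- There is a gate variable for every gate of one block and every content of the head.
- There are outputs $o_0,o_1,o_2$ and start variables $\sigma,\sigma',h,t_1,\dots,t_m,z_1,\dots,z_m$.

The total is at most $60mN+480mN+60N+2m+6\le700kN$. We count $\sigma$, $h$ and the gate variables as part of the head, and $t_i$ as part of side register $i$. The variables $\sigma'$, $z_i$ and $o_j$ belong to no register.

Two step variables that differ only in their guess are *twins*. To *activate* a content at a phase (and on a wire, for the head) is to require both corresponding twins to be on.

**Constraints.**

**(C1)** A head step variable and a side step variable of the same phase are *partners* if each guesses the bit that the other sends. If two partners are both on, neither is stop.

**(C2)** A step variable labeled go activates its updated content, computed from its guess, at its register's next phase. The head stays on the same wire.

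At the last phase of a stage, the head instead passes through a layer of gates. There, its label go is the premise for its wire in the implications into the gate variables with the same content. The implications out of these gates activate that content on their output wires at the next phase.

As an exception, in phase $5m$ with borrow bit 1, go on wire $\mathsf b_j$ requires only that $o_j$ is on, and go on wire $\mathsf e$ requires nothing.

**(C3)** If $\sigma$ is on, then $h$ is on. If $h$ is go, it activates the initial content of the head at phase 1 on wire $\mathsf e$. If $t_i$ is go, it activates the initial content of register $i$ at phase $i$.

**(C4)** For every $i$: if $\sigma'$ is on, then $t_i$ is on; if $\sigma$ is on, then $t_i$ is not stop; and if $z_i$ is on, then $t_i$ is not go.

**(C5)** $\sum_i\mathbb 1[z_i\text{ on}]=\mathbb 1[h=\text{stop}]$.

Constraints (C1)–(C4) are pairwise. For (C5), add to $V$ the expected square of the difference between its two sides. This is linear in the pairwise marginals, and it is nonnegative on $\mathcal M_k$ because it involves only $k-1$ variables. Finally, set
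$$Z=\mu(\sigma\text{ on},\ \sigma'\text{ on}),\qquad Y_j=\mu(o_j\text{ on}).$$

A step variable is *true at step $p$* if its phase, content and guess agree with the actual run of the clock at that step. We let the clock continue past $P$ for this definition. A gate variable is true between two stages if it belongs to that layer and has the head's actual content.

### A.3 Proof of Part (a)

Suppose $V(\mu)=0$. If a pairwise constraint says that $X\Rightarrow X'$, and $E$ is an event on at most $m$ other variables, then
$$\mu(X,E)\le\mu(X',E),\tag{6}$$
because all the variables involved fit in one cluster.

Let $E_0$ be the event that every $t_i$ is go. Applying (C4) on the cluster $\{\sigma,\sigma',t_1,\dots,t_m\}$, and then (6), gives
$$Z\le\mu(\sigma\text{ on},E_0)\le\mu(h\text{ on},E_0).$$
Using (6) once for each $i$, and then (C5), gives
$$\mu(h=\text{stop},E_0)\le\mu(h=\text{stop},\text{ all }z_i\text{ off})=0.$$
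Hence $Z\le\mu(h=\text{go},E_0)$.

For $p\ge1$, let $E_p$ be the event that the true side variables at steps $p,\dots,p+m-1$ are on. Let $v_{p,\mathsf a}$ be the true head variable at step $p$ on wire $\mathsf a$, and put $U_p(\mathsf a)=\mu(v_{p,\mathsf a}\text{ on},E_p)$. By (C3) and (6), $Z\le U_1(\mathsf e)$.

True head and side variables at the same step are partners. So (C1), (C2) and (6) give
$$U_p(\mathsf a)\le\mu(v_{p,\mathsf a}=\text{go},E_{p+1}).$$
Within a stage, the right side is at most $U_{p+1}(\mathsf a)$. Between stages, (6) shows that the numbers $\mu(G=l,E_{p+1})$, for the true gate variables $G$, satisfy the inequality of each gate implication. At the last step, $U_P(\mathsf b_j)\le Y_j$.

The values of $U$ at the first step of each stage thus form a flow with input at least $Z$ and output at most $Y$. This proves (a). ∎

### A.4 Proof of Part (b)

Call a labeling *quiet* if it satisfies all constraints and has $Z=0$ and $Y=0$. A *pattern* is an assignment to $k$ variables. It is *free* if it extends to a quiet labeling. We will construct a signed measure $D$ on labelings such that
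$$V(D)=0,\qquad (Z(D),Y(D))=(Z^*,Y^*),\qquad D(\pi)\ge0\ \text{ for every pattern $\pi$ that is not free}.\tag{7}$$

This suffices. The uniform distribution $\mu_0$ on quiet labelings gives positive probability to every free pattern. For small $\epsilon>0$, the $k$-wise marginals of $\mu_0+\epsilon D$ are therefore nonnegative. They are consistent because they come from one signed measure. Normalizing them proves (b).

**States.** Fix a flow $u$ with input $Z^*$ and output $Y^*$, extended to the gate atoms. We define *live atoms*, each with a time. Those of the head also have a mass.

| Register | Live atom | Time | Mass |
|---|---|---|---|
| head | $\sigma=\text{go}$ | $\frac12-m$ | $Z^*$ |
| head | $h=\text{go}$ | $\frac12$ | $Z^*$ |
| head | $v_{p,\mathsf a}=\text{go}$, for $p\le P$ | $p$ | $u(\mathsf a)$ in that column |
| head | $G=l$, true between steps $p$ and $p+1$ | $p+\frac12$ | $u(G{=}l)$ in that layer |
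| side $i$ | $t_i=\text{go}$ | $i-m$ | |
| side $i$ | go on its true variable at step $p$ | $p$ | |

Each live step atom has a *dead* companion with the same time, namely its twin labeled stop. Occurrences of an atom at different times are treated as distinct. A variable can recur only after a multiple of $30m$ time units.

A *state* $s$ consists of one live atom from each register, with every side time within distance $m$ of the head time. The time and mass $u(s)$ of the state are those of its head atom. The state is *early* if its time is at most $P-2m$, and *late* otherwise. Let $s_0$ be the state in which $\sigma,t_1,\dots,t_m$ are go.

**Continuations.** Let $s$ be an early state of positive mass at time $p$. Its *continuation* $\Gamma$ is the following random set of later atoms.

- In each side register, take all live and dead atoms later than the atom of $s$, up to time $p+3m$.
- In the head, follow (C2) and (C3) forward from the atom of $s$, up to time $p+2m$. Label $h$ and true step variables go, and label their twins stop. On entering a split gate from wire $\mathsf a$, choose label $l$ with probability $u(G{=}l)/u(\mathsf a)$.

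No variable occurs twice in $s\cup\Gamma$, and the head meets at most one layer of gates. The *background* $\beta\subseteq\Gamma$ consists of the head atoms up to time $p+m$ and the side atoms up to time $p+2m$.

The head part of $\beta$ depends only on the head atom $a$ of $s$. For any live head atom $a'$ and any head variable $v$,
$$\sum_{a\text{ on }v}u(a)\Pr[a'\in\beta\mid a]\le u(a').\tag{8}$$
Indeed, only one time of $v$ can contribute. If $v$ is a gate variable, (8) follows from the inequality out of that gate. Otherwise there is at most one contributing atom $a$. If no gate is met on the way from $a$ to $a'$, their masses are equal. If one is met, the route passes through a unique gate atom. The left side of (8) is then the mass of that atom, which is at most $u(a')$.

**The signed measure.** Write $\delta[S]$ for the point mass at the labeling with atom set $S$. For each early state of positive mass, put
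$$D_s=u(s)\,\mathbb E_\beta\sum_{J\subseteq s}(-1)^{|J|}\,\delta[(s\setminus J)\cup\beta].$$

Let $I=\{\sigma=\text{go},\sigma'=\text{go}\}$. Let $\beta_0$ label $h$ stop and every $t_i$ go, and label stop the true side variables at steps $1,\dots,m$ and their twins. Put
$$D_{\rm start}=Z^*\sum_{J\subseteq I}(-1)^{|J|}\,\delta[(I\setminus J)\cup\beta_0].$$

For each wire $\mathsf a$ of the last column, let $\xi_{\mathsf a}$ consist of:

- the live and dead head atoms on $\mathsf a$ at times in $(P-2m,P]$;
- the live and dead side atoms at times in $(P-3m,P]$;
- the label stop on the true side variables and their twins at times in $(P,P+m]$;
- the atom $o_j=\text{go}$, if $\mathsf a=\mathsf b_j$.

This labeling satisfies all constraints. Define
$$D=D_{\rm start}+\sum_sD_s+\sum_{\mathsf a}u(\mathsf a)\,\delta[\xi_{\mathsf a}].$$

The marginal of $D_s$ vanishes on any set that misses a variable of $s$. A constraint containing all variables of $s$ must involve both the head and a side register. It is therefore (C1) or the constraint between $\sigma$ and $t_i$, and its variables are exactly those of $s$. Violating it requires a label stop, which $D_s$ never puts on those variables. So $V(D_s)=0$. Also $Z(D_s)=0$ and $Y(D_s)=0$, since these functions involve no side variable.

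Similarly, $V(D_{\rm start})=0$ because no constraint contains both $\sigma$ and $\sigma'$. This term contributes $Z^*$ to $Z$ and nothing to $Y$. The last sum in $D$ contributes $Y^*$ to $Y$ and nothing to $Z$ or $V$. This proves the equalities in (7).

For nonnegativity, we show that the computation can be halted without violating a constraint once a register is missing or out of step.

**Lemma A.1.** *Fix an early state $s$ at time $p$, a continuation $\Gamma$ with background $\beta$, and a nonempty $J\subseteq s$. Let $\pi$ be the restriction of $(s\setminus J)\cup\beta$ to the variables of $s$ and one further variable $v$. Let $S$ be the set of atoms of $\pi$, with their times. If $S$ is not a state, then $\pi$ is free.*

*Proof.* Since $|S|\le m+1$, one of three cases holds.

1. $S$ has no live head atom.
2. $S$ has a live head atom, but no live atom in some side register $i$.
3. $S$ consists of one live atom per register, and the time in some side register $i$ differs from the head time by more than $m$.

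*Choosing stopping steps.* In case 1, put $\nu=-\infty$. Otherwise, let $p'\le p+m$ be the latest time of a head atom in $S$. The head stops at the first step $\nu>p'$ at which it meets register $i$.

There is one exception. If the only head atom of $S$ is on $\sigma$ and $v\ne z_i$, we instead label $h$ stop, turn $z_i$ on, add nothing else to the head, and put $\nu=\frac12$. Note that $t_i$ is off in this situation.

A side register with a live atom in $S$ stops at its first step that is later than $\nu$ and later than all its atoms in $S$. In case 3, register $i$ instead stops at its first step after its own atom. We have $\nu\le p+2m\le P$, and all side registers stop by time $p+3m$.

*Extending $S$.* Consider each register with a live atom in $S$, other than the head in the exception. Add all of its atoms in $\Gamma$ that lie strictly between its earliest live atom in $S$ and its stopping step. At the stopping step, label all of its variables in $\Gamma$ stop. Leave everything else off.

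*The extension is quiet.* Constraints (C2) and (C3) hold because the successors of every live atom that we use are included. No head atom at time $P$ is go, so the outputs may remain off. Constraints (C4) and (C5) hold because $\sigma'$ is off, no $t_j$ is stop, and $h=\text{stop}$ and $z_i$ are used only in the exception. In particular, $Z=0$.

For (C1), step variables that are on and have the same phase have the same time, and they carry the true contents. Partners among them are therefore true variables. A true variable is labeled stop only at a stopping step, so it suffices to check these steps.

At step $\nu$, the true variable of register $i$ is off. In case 2 this register has at most a dead atom. In case 3 it either begins after $p'+m\ge\nu$ or stops before $p'$. At a side register's stopping step, the true head variables are off. In case 1 the head has at most a dead atom. Otherwise the step is later than $\nu$, or, in case 3, earlier than the head's first atom.

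*The extension agrees with $\pi$.* It contains $S$. The variables of $J$ remain off because they do not occur in $\Gamma$. It remains to consider the case that $v$ is off in $\beta$, so that $S\subseteq s$.

If $\sigma$ is on and $v=z_i$, the exception is not used, and $v$ stays off. Otherwise $\nu\le p+m$, and every side register stops by time $p+2m$. All added variables then occur in $\beta$, except possibly $z_i\ne v$. Again $v$ stays off. ∎

**Lemma A.2.** *Every pattern on which $D_{\rm start}$ is negative is free, except possibly the pattern consisting of $s_0$ with $\sigma'$ off.*

*Proof.* Such a pattern contains $\sigma$ and $\sigma'$, exactly one of them on, and $m$ other variables labeled as in $\beta_0$. Start from its extension by $\beta_0$, which violates only (C5).

Suppose that, for some $i$, the pattern contains neither $t_i$ nor $z_i$. Turn $z_i$ on. Set $t_i$ to off if $\sigma$ is on, and to stop if $\sigma'$ is on. The result is quiet.

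Otherwise, the $m$ other variables consist of exactly one of $t_i,z_i$ for each $i$. If $\sigma$ is off, turning $h$ off gives a quiet labeling. If $\sigma$ is on and the pattern contains some $z_i$, use the labeling built in Lemma A.1 for $s=s_0$, $J=\{t_i=\text{go}\}$ and $v=z_i$. It has $\sigma$ on, $\sigma'$ off, all $z_j$ off, and $t_j=\text{go}$ for $j\ne i$, so it extends the pattern. The only remaining pattern is the stated one. ∎

**Completing the proof.** Fix a pattern $\pi$ that is not free. By Lemma A.1, a negative contribution of $D_s$ to $\pi$ has the form $-u(s)\Pr[a'\in\beta]$. Here $s'=(s\setminus\{a\})\cup\{a'\}$ is a state, and $\pi$ consists of $s'$ with the variable of $a$ off. Charge this contribution to $s'$. By Lemma A.2, a negative contribution of $D_{\rm start}$ equals $-Z^*$ and can be charged to $s_0$.

Fix a charged state $s'$, and let $v$ be the unique off variable of $\pi$. The total charge on $s'$ is at most $u(s')$:

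- If $v=\sigma'$, only $D_{\rm start}$ contributes, and $u(s_0)=Z^*$.
- If $v$ is a side variable, only one state contributes, and its mass is $u(s')$.
- If $v$ is a head variable, the bound is (8).

Suppose $s'$ is early. Then $v$ is off in every background of $s'$. This is clear for $v=\sigma'$. Otherwise, $v$ occurs at most $3m$ time units before $a'$, whereas the background atoms of that register occur at most $3m$ units after $a'$. Variables do not recur within such a span. Hence $D_{s'}(\pi)=u(s')$, which covers the charge.

Suppose $s'$ is late. Then $a'$ is a head atom on a wire $\mathsf a$ of the last column, at a time in $(P-2m,P-m]$. It follows that $s'\subseteq\xi_{\mathsf a}$. The variable $v$ occurs at a time in $(P-3m,P-2m]$, so it is off in $\xi_{\mathsf a}$. Hence $u(\mathsf a)\delta[\xi_{\mathsf a}]$ contributes $u(s')$ to $\pi$. At most one late state is charged for $\pi$, because within $(P-3m,P]$ the variables determine their times.

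Every charge is thus covered by a distinct positive contribution, and $D(\pi)\ge0$. This proves (7) and Proposition 4.2. ∎

## References

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

C. Berkholz. Lower bounds for existential pebble games and k-consistency tests. *Logical Methods in Computer Science*, 2013.

M. Berman and M. Blaschko. Discriminative training of conditional random fields with probably submodular constraints. arXiv:1911.10819, 2019.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

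M. Göös, G. Maystre, K. Risse and D. Sokolov. Supercritical tradeoffs for monotone circuits. arXiv:2411.14268, 2024.

M. Grohe, M. Lichter, D. Neuen and P. Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler–Leman refinements. *FOCS*, 2023.

A. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *IPCO*, 2011.

S. Khalife and A. Lodi. How hard is learning to cut? Trade-offs and sample complexity. arXiv:2506.00252, 2025.

P. Kolaitis and J. Panttaja. On the complexity of existential pebble games. *CSL*, 2003.

A. Kulesza and F. Pereira. Structured learning with approximate inference. *NIPS*, 2007.

T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.

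O. Mangasarian and R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 1979.

O. Meshi, M. Mahdavi, A. Weller and D. Sontag. Train and test tightness of LP relaxations in structured prediction. arXiv:1511.01419, 2015; *ICML*, 2016.

O. Meshi, B. London, A. Weller and D. Sontag. Train and test tightness of LP relaxations in structured prediction. *JMLR*, 20(13):1–34, 2019.

D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE TPAMI*, 2015.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 1990.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
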